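# The Hamiltonian p-median Problem: The Complexity of Forbidding Too Few Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hamiltonian $p$-median problem asks for a cheapest 2-factor with exactly $p$ cycles in a complete graph on $n$ vertices. We study the half of this requirement that forbids too few cycles. We prove that it is NP-complete to decide whether a graph has a 2-factor with at least two cycles, even for planar bipartite graphs of maximum degree three.

On the polyhedral side, let $2\le p\le n/3$. We show that every point of the 2-factor polytope with entropy above $1100\,n\ln p$ is a convex combination of 2-factors with at least $p$ cycles. We also show that an inequality valid for all these 2-factors cuts off at most $p^{O(n)}$ others. Both bounds are optimal up to the constants.

As a consequence, for fixed $q$ with $2\le q\le p$, one can compute a lower bound for the problem that is at least the cost of a cheapest 2-factor with $q$ or more cycles, in time $2^{O(n/p)}$ times a polynomial. This is polynomial for $p=\Omega(n/\log n)$. Under the Exponential Time Hypothesis, the exponent is optimal along every nondecreasing, polynomial-time computable function $p(n)=o(n/\log n)$.

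**Keywords—** Combinatorial optimization; Hamiltonian p-median problem; 2-factor; valid inequality; entropy; computational complexity

## 1 Introduction

A *2-factor* of a graph is a set of disjoint cycles covering all its vertices. In the *Hamiltonian $p$-median problem* (HpMP) the edges of a complete graph on $n$ vertices have costs, and one looks for a cheapest 2-factor with exactly $p$ cycles. Without the condition on the number of cycles, the problem is solvable in polynomial time [9]. Formulations in the edge variables therefore start from the 2-factor relaxation and add two groups of constraints, one against too many cycles and one against too few.

The first group is familiar from the traveling salesman problem. Much less is known about the second. To our knowledge, even the complexity of its simplest case, finding a cheapest 2-factor that is not a Hamiltonian cycle, has not been determined.

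**Motivations and contributions of the paper.** Barbato and Gouveia [3] identify the second group as the weak part of the known formulations. They estimate that, for fixed $p$, a Hamiltonian cycle inequality removes polynomially many infeasible 2-factors, whereas an inequality of the first group removes $n^{\Omega(n)}$. They find effective constraints for $p=\lfloor n/3\rfloor$ and ask whether such constraints exist for smaller $p$.

We address these issues for all valid inequalities and all bounding methods at once.

1. Forbidding Hamiltonian cycles is already NP-hard, even in planar bipartite graphs of maximum degree three (Theorem 1). Without planarity, every nontrivial condition on the number of cycles is NP-hard. In digraphs, parity is the only exception (Corollary 1).

2. The largest number of 2-factors cut off by an inequality that is valid for all 2-factors with at least $p$ cycles is $p^{\Theta(n)}$. Such an inequality can only cut off points of the 2-factor polytope of entropy $O(n\log p)$ (Theorem 2 and Proposition 5). So for fixed $p$ no new family of this kind can close the gap observed in [3].

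3. Fix $q\ge2$ and let $p\ge q$. A lower bound for the HpMP that accounts for the exclusion of all 2-factors with fewer than $q$ cycles can be computed in time $2^{O(n/p)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH) and a mild regularity condition on $p(n)$, the exponent is optimal for $p=o(n/\log n)$ (Theorem 3). In this sense, tractability extends from $p=\lfloor n/3\rfloor$ down to $p$ of order $n/\log n$, and no further.

The results are asymptotic, and we have not optimized the constants.

**Outline.** Section 2 reviews earlier work and Section 3 collects the tools. Section 4 proves the hardness results. Section 5 bounds what a valid inequality can cut off. Section 6 derives the algorithm and its optimality. Two longer proofs are given in Appendices A and B.

## 2 Literature Review

The HpMP was introduced by Branco and Coelho [4]. Its formulation in the edge variables is studied in [3, 14, 18]. These papers analyse particular families of inequalities, and [14] proves that two such families are NP-hard to separate. Hardness of separating a given family does not exclude a different, tractable description of the same integer points.

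Graphs in which every 2-factor is a Hamiltonian cycle are called *2-factor Hamiltonian*. They have been studied structurally, mostly for regular graphs [1, 7, 12, 15]. Degree conditions for a Hamiltonian graph to have a 2-factor with a prescribed number of cycles are given in [5, 10]. These results do not involve costs.

The work closest to Section 4 is by Hörsch et al. [17]. They prove that it is NP-complete to find a 2-factor containing a cycle of prescribed parity. Their reduction uses Barrington's permutation programs, whose five strands close up into either one or five cycles. The occurrences of a variable are synchronized through shared forced edges, a device that we also use. Their variable gadgets form cycles of their own, so all their 2-factors are disconnected, and the strands cross. Our construction creates no additional cycles and uses no permutation programs. It can be made either planar or of linear size. Doubling an edge so that a signal can cross it goes back to Garey, Johnson and Tarjan [13].

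Section 5 uses three ideas from elsewhere. Friedland [11] compared a lower bound on the permanent with Hadamard's inequality in order to find even directed cycles. The passage to a "spread" subfamily is standard in work on sunflowers [2]. The comparison of the Hessian of the maximum entropy with the dimension of a face is taken from recent work on the perfect matching polytope [21], and Appendix A adapts it to 2-factors. Our contribution there is Proposition 4, which handles an arbitrary cost threshold and an arbitrary number of cycles.

## 3 Starting Relaxation and Related Known Results

Let $K_n=(V,E)$. Cycles in simple graphs have at least three edges. We identify edge sets with their incidence vectors and write $c(x)=\sum_e c_ex_e$. As in [3], $\mathcal X^n_p$ and $\mathcal X^n_{\ge p}$ are the convex hulls of the 2-factors with exactly $p$ and with at least $p$ cycles. The minima of $c$ over them are $\mathrm{opt}_p(c)$ and $\mathrm{opt}_{\ge p}(c)$.

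By Edmonds' theorem [9], the 2-factor polytope $P^n=\mathcal X^n_{\ge1}$ consists of the points $x\in[0,1]^E$ with

$$x(\delta(v))=2\qquad\forall v\in V,\tag{1}$$

$$x(\delta(S)\setminus T)+\sum_{e\in T}(1-x_e)\ge1\qquad\forall S\subseteq V,\ T\subseteq\delta(S),\ |T|\text{ odd}.\tag{2}$$

Inequalities (2) can be separated in polynomial time [22]. Hence linear programs over $P^n$ with one additional constraint are solvable in polynomial time.

The *entropy* of $x\in P^n$ is
$$H(x)=\sum_{e\in E}x_e\ln(1/x_e).$$
It lies between $0$ and $n\ln n$. We write $\mathrm{Ent}(Y)$ for the Shannon entropy of a random variable $Y$, with natural logarithms. Gibbs' inequality states that, for positive weights $\omega$ on the values of $Y$,

$$\mathrm{Ent}(Y)\le \mathbb E\ln\frac1{\omega(Y)}+\ln\sum_y\omega(y).\tag{3}$$

We use Schrijver's permanent inequality [25] in the form due to Gurvits [16]. For a positive matrix $W$ and a doubly stochastic matrix $z$,
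$$\ln\operatorname{per}W\ge\sum_{i,j}\Big(z_{ij}\ln\frac{W_{ij}}{z_{ij}}+(1-z_{ij})\ln(1-z_{ij})\Big).$$
By convex duality, the maximum entropy of a random permutation matrix with mean $z$ is $\inf_W(\ln\operatorname{per}W-\sum z_{ij}\ln W_{ij})$. So every fractional perfect matching $z$ of a bipartite graph is the mean of a random perfect matching $M$ with

$$\mathrm{Ent}(M)\ge\sum_e\Big(z_e\ln\frac1{z_e}+(1-z_e)\ln(1-z_e)\Big).\tag{4}$$

Finally, ETH implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [19].

## 4 Forbidding Hamiltonian Cycles

The idea of the reduction is as follows. A thickened tree in the plane has one boundary curve, and a thickened connected plane graph with one cycle has two. We design a plane graph whose edges are switched on and off by Boolean variables, and which forms a spanning tree unless a given formula is satisfied. We then realize the boundary curves as the 2-factors of another graph.

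### 4.1 Switching Graphs

A *switching graph* is a loopless multigraph in which each edge is either *fixed* or labelled by a literal. Each vertex is incident either with exactly two fixed edges, or with exactly three edges, one fixed and two labelled by complementary literals.

The labelled edges form disjoint cycles, which we call *rings*. The labels on a ring alternate between $\xi$ and $\bar\xi$ for one variable $\xi$. For a truth assignment $a$, the fixed edges and the edges with true labels form a spanning 2-regular subgraph $F_a$.

**Proposition 1.** *Let $\Gamma$ be a switching graph in which every variable has a ring and all rings have length at least four. One can construct in polynomial time a simple bipartite graph $G$, of maximum degree three and of size linear in that of $\Gamma$, whose 2-factors correspond bijectively to the assignments. The 2-factor corresponding to $a$ is a subdivision of $F_a$.*

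*Proof.* Suppose that $\xi$ has two distinct rings. Take an edge $uv$ labelled $\xi$ in one and an edge $u'v'$ labelled $\bar\xi$ in the other. *Splice* them as follows. Delete both edges and add two new vertices $w_1,w_2$. Add the edges $uw_1,w_2v$ labelled $\xi$, the edges $u'w_1,w_2v'$ labelled $\bar\xi$, and the fixed edge $w_1w_2$.

The result is a switching graph in which the two rings have merged. Each $F_a$ contained exactly one of $uv$ and $u'v'$, and that edge has simply been subdivided twice. Repeat until every variable has exactly one ring.

Now colour each ring properly with two colours, and colour the other vertices arbitrarily. Subdivide each fixed edge once if its ends have the same colour, and twice otherwise. The resulting graph $G$ is simple and bipartite. Every edge of a subdivided fixed edge has an end of degree two, so it lies in every 2-factor. A 2-factor is therefore a choice of one of the two perfect matchings in each ring, that is, an assignment. □

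### 4.2 Encoding a Formula

**Proposition 2.** *Let $\varphi$ be a 3-CNF formula with $m$ clauses, and let $\alpha\ne\beta$ be positive integers. In time polynomial in $m+\alpha+\beta$ one can construct a simple bipartite graph $G$ of maximum degree three, with $O((\alpha+\beta)m)$ vertices, whose 2-factors correspond bijectively to the assignments of the variables of $\varphi$. A 2-factor has $\beta$ cycles if its assignment satisfies $\varphi$, and $\alpha$ cycles otherwise.*

*If $\alpha\equiv\beta\pmod2$, then $G$ can instead be chosen planar, with $O((\alpha+\beta)m^2)$ vertices. In this case one can also construct a planar digraph whose directed cycle factors have the same property.*

*Proof.* **Blocks.** Let $D_1,\dots,D_m$ be the clauses. Choose lists of literals $\Lambda_0,\dots,\Lambda_m$, of lengths $k_0,\dots,k_m$, such that $\Lambda_i$ contains the literals of $D_i$ for $i\ge1$. For now, let $\Lambda_0$ be empty and let $\Lambda_i$ list exactly the literals of $D_i$.

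A *block* is a digraph with nodes $r_i(0),\dots,r_i(k_i)$ for $0\le i\le m$, nodes $u_i(0),\dots,u_i(k_i)$ for $1\le i\le m$, and a node $\mathsf{no}$. We write $\mathsf{yes}=r_m(0)$. If $\lambda$ is the $j$-th literal of $\Lambda_i$, the block has

- two parallel arcs from $r_i(j)$ to $r_i(j-1)$, labelled $\bar\lambda$ and $\lambda$;
- for $i\ge1$, an arc labelled $\bar\lambda$ from $u_i(j-1)$ to $u_i(j)$;
- for $i\ge1$, an arc labelled $\lambda$ from $u_i(j-1)$, which ends at $r_i(j)$ if $\lambda\in D_i$ and at $u_i(j)$ otherwise.

It also has the fixed arcs $r_{i-1}(0)\to u_i(0)$ and $u_i(k_i)\to\mathsf{no}$ for $1\le i\le m$.

An arc is *active* under $a$ if it is fixed or its label is true. Follow the active arcs from a node $r_0(j)$. The walk moves from the track $u_i$ to the track $r_i$ at the first true literal of $D_i$, and goes to $\mathsf{no}$ if there is none. So it reaches $\mathsf{yes}$ if $a$ satisfies $\varphi$, and $\mathsf{no}$ otherwise.

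Take $t=\lceil|\alpha-\beta|/2\rceil$ blocks and one further node, the *root*. Add two fixed arcs for each block:

- if $\beta>\alpha$, the *feedback arc* $\mathsf{yes}\to r_0(0)$ and an arc from $\mathsf{no}$ to the root;
- if $\beta<\alpha$, the *feedback arc* $\mathsf{no}\to r_0(k_0)$ and an arc from $\mathsf{yes}$ to the root.

The resulting digraph $K$ is planar. To draw a block, place the tracks $r_0,u_1,r_1,\dots,u_m,r_m$ horizontally from top to bottom, with node $j$ at abscissa $j$ and with $\mathsf{no}$ on the right. Stack the blocks vertically. The feedback arcs then run on one side, and the root lies on the other.

Let $K_a$ be the spanning subgraph of active arcs. Every node except the root has out-degree one in $K_a$. Thus the component of the root is a tree, and every other component has exactly one cycle, which is directed. Every directed cycle uses a feedback arc.

Call $a$ *closing* if it satisfies $\varphi$ and $\beta>\alpha$, or if it falsifies $\varphi$ and $\beta<\alpha$. For a closing assignment, $K_a$ has $t$ components with a cycle. For any other assignment it is a spanning tree.

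**Thickening.** Replace each node of $K$ by a small disc and each arc by a thin band. Let $\Gamma$ have the corners of the bands as vertices, and the following edges.

- The parts of the disc boundaries between consecutive bands are fixed edges.
- For an arc labelled $\lambda$, the two long sides of its band are labelled $\lambda$. The two short sides, along which it meets the discs, are labelled $\bar\lambda$.
- For a fixed arc, the long sides are fixed and the short sides are omitted.

Then $\Gamma$ is a plane switching graph whose rings are 4-cycles. The subgraph $F_a$ is the boundary of the union of all discs and all active bands. It has $1+2t$ cycles if $a$ is closing, and one cycle otherwise.

If $\alpha-\beta$ is odd, we twist one feedback band. That is, we replace its long sides $s_1s_1'$ and $s_2s_2'$, where $s_1,s_2$ lie on the same disc, by $s_1s_2'$ and $s_2s_1'$. If $a$ is closing, the two long sides lay on different cycles, which now merge. Otherwise the feedback arc is a bridge of $K_a$. Deleting the long sides then leaves an $s_1$–$s_2$ path and an $s_1'$–$s_2'$ path, which the new edges join into one cycle.

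In all cases $F_a$ now has $1+|\alpha-\beta|$ cycles if $a$ is closing, and one cycle otherwise. Apply Proposition 1 and add $\min(\alpha,\beta)-1$ disjoint 4-cycles. This proves the first claim.

**Planarity.** Let $\alpha\equiv\beta\pmod 2$, so that no twist is needed. Suppose that two edges are joined by a curve which otherwise avoids the drawing. Then they can be spliced in a thin neighbourhood of the curve: cut both edges, run a strand along each side of the curve, and put $w_1$ on one strand and $w_2$ on the other.

Let $\xi_1,\dots,\xi_N$ be the variables. Take every list $\Lambda_i$, including $\Lambda_0$, to be
$$(\lambda_1,\dots,\lambda_{2N})=(\xi_1,\bar\xi_1,\dots,\xi_N,\bar\xi_N).$$
Of two arcs that leave the same node and lie between abscissas $j-1$ and $j$, draw the one labelled $\bar\lambda_j$ above the other. The vertical line at abscissa $j-\frac12$ then meets only labelled bands, with labels $\bar\lambda_j,\lambda_j,\bar\lambda_j,\lambda_j,\dots$ from the top.

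The segments of this line between consecutive bands join long sides with complementary labels. For each $h$, also join the topmost long sides on the lines with $j=2h-1$ and $j=2h$ by an arch above the drawing. Their labels are complementary as well. All these curves are disjoint, and they link the rings of each variable into a path. Splicing along them merges the rings of each variable and preserves planarity.

**Digraphs.** Orient the disc boundaries counterclockwise, and orient each long side so that its band lies on the left. Then every $F_a$ is a directed cycle factor. In each splice, name the ends so that the arcs are $u\to v$ and $u'\to v'$. Orient the new edges from $u,u'$ through $w_1,w_2$ to $v,v'$.

Every fixed arc is the only arc leaving its tail, so the directed cycle factors are exactly the $F_a$. Contracting the arcs $w_1w_2$ does not change this. After the contraction, a splice amounts to pulling two arcs together along a curve until they touch. This preserves planarity. □

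### 4.3 Consequences

**Theorem 1.** *It is NP-complete to decide whether a planar bipartite graph of maximum degree three has a 2-factor with at least two cycles. For every fixed $p\ge2$, computing $\mathrm{opt}_{\ge p}(c)$ is NP-hard, even for $c\in\{1,2\}^E$.*

*Proof.* Membership in NP is clear. For the first claim use Proposition 2 with $(\alpha,\beta)=(1,3)$. For the second use $(\alpha,\beta)=(1,p)$, and give cost 1 to the edges of $G$ and cost 2 to all other pairs. □

Thus recognizing 2-factor Hamiltonian graphs is coNP-complete. The construction also classifies all conditions on the number of cycles.

**Corollary 1.** *Fix a set $S$ of positive integers, and consider the problem of deciding whether there is a cycle factor whose number of cycles lies in $S$.*

1. *For graphs, the problem is NP-hard unless $S$ is empty or contains all positive integers.*
2. *For digraphs, it is solvable in polynomial time if membership in $S$ depends only on parity. Otherwise it is NP-hard, even for planar digraphs.*

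*Proof.* For hardness, apply Proposition 2 with $\beta\in S$ and $\alpha\notin S$, chosen of equal parity in the directed case.

The tractable case is known. The parity of the number of cycles is determined by the sign of the corresponding permutation. Find one cycle factor $\sigma$, and form a digraph with an arc $(i,\sigma^{-1}(j))$ for each arc $(i,j)$ outside $\sigma$. A factor of the opposite sign exists if and only if this digraph has an even directed cycle. This can be tested in polynomial time [20, 23]. □

## 5 The Points Cut Off by Valid Inequalities

A point that violates a Hamiltonian cycle inequality must be close to that cycle, as observed in [3]. Other inequalities do considerably better. For example, suppose that all 2-factors of a spanning subgraph $G$ of $K_n$ have fewer than $p$ cycles. Then

$$x(E\setminus E(G))\ge1\tag{5}$$

is valid for $\mathcal X^n_{\ge p}$ and cuts off all of them. The next theorem limits what any valid inequality can achieve.

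**Theorem 2.** *Let $p\ge2$ and $n\ge3p$.*

1. *An inequality valid for $\mathcal X^n_{\ge p}$ is violated by at most $p^{520n}$ 2-factors.*
2. *Every $x\in P^n$ with $H(x)>1100\,n\ln p$ belongs to $\mathcal X^n_{\ge p}$.*

The proof rests on two propositions, proved in Appendices A and B. Call $c\in\mathbb R^E$ *normalized* if the cheapest 2-factor costs $0$ and every 2-factor with at least $p$ cycles costs at least $1$.

**Proposition 3.** *Every $x\in P^n$ is the mean of a random 2-factor $F$ with $\mathrm{Ent}(F)\ge H(x)-7n$.*

**Proposition 4.** *Let $p\ge2$, let $c$ be normalized and let $k$ be a positive integer. At most $p^{520kn}$ 2-factors have cost at most $k$.*

The linear dependence on $k$ in the exponent is needed because a cheap fractional point may be an average of 2-factors some of which are expensive.

*Proof of Theorem 2.* Consider a valid inequality that is violated by some point of $P^n$. All 2-factors have $n$ edges. After adding a constant to all coefficients and scaling, we may therefore write the inequality as $c(x)\ge1$ with $c$ normalized. Part 1 follows from Proposition 4 with $k=1$.

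For part 2, let $x\in P^n\setminus\mathcal X^n_{\ge p}$. By separation, $c(x)<1$ for some normalized $c$. Take $F$ from Proposition 3 and put $J(F)=\lfloor c(F)\rfloor+1$, so that $\mathbb EJ(F)<2$. By Proposition 4, the weights $\omega(F)=(2p^{520n})^{-J(F)}$ sum to at most $\sum_{k\ge1}2^{-k}=1$. By (3),
$$H(x)\le7n+\mathrm{Ent}(F)\le7n+2\ln2+1040\,n\ln p\le1100\,n\ln p.\qquad□$$

Both parts are optimal up to the constants, and inequalities of type (5) show it.

**Proposition 5.** *For $p\ge2$ and $n\ge3p$, some inequality valid for $\mathcal X^n_{\ge p}$ cuts off $p^{\Omega(n)}$ 2-factors and a point of $P^n$ of entropy $\Omega(n\ln p)$.*

*Proof.* Let $p\ge3$, $w=p-1$ and $s=\lfloor n/(3w)\rfloor$, so that $sw\ge n/6$. Arrange $s$ layers cyclically, each consisting of $w$ paths on three vertices. Join the last vertex of every path to the first vertex of every path in the next layer. Lengthen one path to reach $n$ vertices.

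Every cycle of a 2-factor uses a path of every layer, so there are at most $w$ cycles and (5) is valid. The graph has $(w!)^s\ge w^{n/12}$ 2-factors. Their average has entropy $sw\ln w$.

For $p=2$, arrange $s=\lfloor n/5\rfloor$ copies of $K_4$ minus an edge cyclically. Join consecutive copies at their vertices of degree two by paths with at least one inner vertex, using $n$ vertices in total. There are $2^s$ 2-factors, all Hamiltonian. Their average has entropy $2s\ln2$. □

## 6 Lower Bounds for the HpMP for Large Values of p

Fix an integer $q\ge2$. For $q\le p\le n/3$ and $c\in\mathbb Z^E$, a *$q$-bound* is a number $B$ with
$$\mathrm{opt}_{\ge q}(c)\le B\le\mathrm{opt}_p(c).$$
Every relaxation of $\mathcal X^n_p$ that is contained in $\mathcal X^n_{\ge q}$ gives a $q$-bound.

An optimal solution has $q-1$ cycles of length $O(n/p)$. Guessing them and completing them by a cheapest 2-factor gives a $q$-bound in time $n^{O(n/p)}$, which is polynomial only for $p=\Omega(n)$. Theorem 2 allows us to replace the base $n$ by a constant. Either the cheap points of $P^n$ include one of large entropy, which already settles the question, or few cycles are worth guessing.

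**Theorem 3.** *Fix $q\ge2$.*

1. *For $q\le p\le n/3$ and $c\in\mathbb Z^E$, a $q$-bound can be computed deterministically in time $2^{O(n/p)}$ times a polynomial in the input size. The constants depend on $q$.*
2. *Let $p(n)\ge q$ be nondecreasing and computable in time polynomial in $n$. If $p(n)=o(n/\log n)$ and ETH holds, no algorithm computes a $q$-bound for $p=p(n)$ in time $2^{o(n/p)}n^{O(1)}$. If $p(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$, the task is NP-hard. Both statements hold even for $c\in\{1,2\}^E$.*

*Proof of part 1.* We give a procedure which, for an integer $B$, returns a true statement among
$$\text{(L)}\ \ \mathrm{opt}_{\ge q}(c)\le B,\qquad\qquad\text{(G)}\ \ \mathrm{opt}_{\ge p}(c)>B.$$
It must return (G) for $B<-n\|c\|_\infty$ and (L) for $B\ge n\|c\|_\infty$. Bisection therefore finds an integer $B$ with answer (G) at $B-1$ and answer (L) at $B$. This $B$ is a $q$-bound.

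Let $R=\{x\in P^n:c(x)\le B\}$. If $R$ is empty, return (G). Otherwise start from a vertex $x$ of $R$.

*Raising the entropy.* Put
$$w_e=\Big(1-\frac1n\Big)x_e+\frac1n,\qquad\ell_e=\ln\frac1{w_e}.$$
For $y\in R$, the point $x'=(1-\frac1n)x+\frac1ny$ lies in $R$ and satisfies $x'\le w$. Since $x$ and $x'$ have the same coordinate sum, Gibbs' inequality gives $\sum_ex_e\ln(1/x'_e)\ge H(x)$. Hence
$$H(x')\ge\Big(1-\frac1n\Big)H(x)+\frac1n\ell(y).$$

Maximize a rational approximation of $\ell$ over $R$. This either yields a vertex $y$ with $\ell(y)\ge H(x)+n$, or shows that

$$\ell(y)\le H(x)+2n\qquad\forall y\in R.\tag{6}$$

In the first case replace $x$ by $x'$, which raises $H$ by at least one, and repeat. After at most $n\ln n$ replacements, (6) holds. All numbers have polynomial size.

Now evaluate $H(x)$ approximately. Either we certify that $H(x)>1100\,n\ln q$, or we certify that $H(x)\le1100\,n\ln q+n$. In the first case $x\in\mathcal X^n_{\ge q}$ by Theorem 2, and we return (L).

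*Listing cycles.* In the second case, define $\pi(C)=\prod_{e\in C}(w_e/3)$ for an edge set $C$, and put $\gamma=1100\ln q+5$. By (6), every 2-factor $F$ of cost at most $B$ has $\pi(F)\ge e^{-\gamma n}$.

Suppose that such an $F$ has at least $p$ cycles, and order them by decreasing $\pi$. At least $p-q+2\ge p/q$ of them have a value no larger than that of the $(q-1)$-th. So the first $q-1$ cycles all satisfy
$$\pi(C)\ge\tau:=e^{-\gamma qn/p}.$$

We have $w(\delta(v))\le3$ for all $v$. Thus the values $\pi$ of the paths with a given first vertex and a given length sum to at most one, and at most $1/\tau$ of these paths have $\pi\ge\tau$. This property passes to initial subpaths. Depth-first search therefore lists all cycles with $\pi\ge\tau$ in time $n^{O(1)}/\tau$.

For every choice of $q-1$ disjoint listed cycles that leave at least three vertices uncovered, compute a cheapest 2-factor on the remaining vertices. If some total cost is at most $B$, return (L). Otherwise no such $F$ exists, and we return (G). The running time is $\tau^{-(q-1)}=2^{O(n/p)}$ times a polynomial.

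*Proof of part 2.* Let $\varphi$ have $m$ clauses, with $m$ large. For a constant $\kappa\ge3$, Proposition 2 with $(\alpha,\beta)=(1,p)$ gives a graph with at most $\kappa pm$ vertices. Choose the least $n$ with $n/p(n)\ge\kappa m$. Build the graph for $p=p(n)$, and subdivide a fixed edge until there are exactly $n$ vertices. Give its edges cost 1 and all other pairs cost 2.

If $\varphi$ is satisfiable, then $\mathrm{opt}_p(c)=n$. Otherwise $\mathrm{opt}_{\ge q}(c)\ge n+1$. So any $q$-bound decides $\varphi$.

By the minimality of $n$ and the monotonicity of $p$, we have $n/p(n)\le\kappa m+1$. If $p(n)=o(n/\log n)$, then $\log n=o(m)$. An algorithm with the stated running time would then solve 3-SAT in time $2^{o(m)}$. If $p(n)=O(n^{1-\varepsilon})$, then $n$ is polynomial in $m$. □

The algorithm returns a bound only. When (L) is certified through Theorem 2, it does not exhibit a corresponding 2-factor.

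## 7 Conclusion

We have studied the constraints that forbid too few cycles in the HpMP. Excluding just the Hamiltonian cycles is NP-hard. Inequalities valid for $\mathcal X^n_{\ge p}$ act only on points of entropy $O(n\log p)$, and this limitation yields an algorithm. Under ETH, bounds that exclude all 2-factors with fewer than a fixed number of cycles stop being computable in polynomial time at $p$ of order $n/\log n$.

Three questions remain. The first is to determine the best constants in Theorem 2, since ours are too large for computational use. The second is to make that theorem constructive. The third is the complexity of finding a disconnected 2-factor in a cubic graph, where our use of vertices of degree two is not available.

## References

[1] M. Abreu, R. E. L. Aldred, M. Funk, B. Jackson, and J. Sheehan. Graphs and digraphs with all 2-factors isomorphic. *J. Combin. Theory Ser. B*, 92, 2004.

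[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194, 2021.

[3] M. Barbato and L. Gouveia. The Hamiltonian p-median problem: polyhedral results and branch-and-cut algorithms. *European J. Oper. Res.*, 2024.

[4] I. Branco and J. D. Coelho. The Hamiltonian p-median problem. *European J. Oper. Res.*, 47, 1990.

[5] M. Bucić, E. Jahn, A. Pokrovskiy, and B. Sudakov. 2-factors with k cycles in Hamiltonian graphs. arXiv:1905.09729.

[6] J. Edmonds, L. Lovász, and W. R. Pulleyblank. Brick decompositions and the matching rank of graphs. *Combinatorica*, 2, 1982.

[7] A. A. Diwan. Disconnected 2-factors in planar cubic bridgeless graphs. *J. Combin. Theory Ser. B*, 84, 2002.

[8] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 1, 2008.

[9] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 69, 1965.

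[10] A. Espuny Díaz, A. Girão, B. Granet, and G. Kronenberg. On 2-factors of Hamiltonian graphs. arXiv:2605.11288.

[11] S. Friedland. Every 7-regular digraph contains an even cycle. *J. Combin. Theory Ser. B*, 46, 1989.

[12] M. Funk, B. Jackson, D. Labbate, and J. Sheehan. 2-factor Hamiltonian graphs. *J. Combin. Theory Ser. B*, 87, 2003.

[13] M. R. Garey, D. S. Johnson, and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM J. Comput.*, 5, 1976.

[14] S. Gollowitzer, L. Gouveia, G. Laporte, D. L. Pereira, and A. Wojciechowski. A comparison of several models for the Hamiltonian p-median problem. *Networks*, 63, 2014.

[15] M. Gorsky, T. Johanni, and S. Wiederrecht. A note on the 2-factor Hamiltonicity conjecture. arXiv:2408.08128.

[16] L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844.

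[17] F. Hörsch, Cs. Király, M. Mendoza-Cadena, Gy. Pap, E. Szabó, and Y. Yamaguchi. Odd and even harder problems on cycle-factors. arXiv:2510.18393.

[18] L. Hupp and F. Liers. A polyhedral study of the Hamiltonian p-median problem. *Electron. Notes Discrete Math.*, 41, 2013.

[19] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

[20] W. McCuaig. Pólya's permanent problem. *Electron. J. Combin.*, 11, 2004.

[21] OpenAI. Entropy and face dimension of the perfect-matching polytope. Preprint, github.com/openai/math, 2026.

[22] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and b-matchings. *Math. Oper. Res.*, 7, 1982.

[23] N. Robertson, P. D. Seymour, and R. Thomas. Permanents, Pfaffian orientations, and even directed circuits. *Ann. of Math.*, 150, 1999.

[24] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

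[25] A. Schrijver. Counting 1-factors in regular bipartite graphs. *J. Combin. Theory Ser. B*, 72, 1998.

## A Proof of Proposition 3

**Lemma 1.** *Let $x\in P^n$ and $E^*=\{e:0<x_e<1\}$. The smallest face of $P^n$ containing $x$ has dimension at least $|E^*|-5n$.*

*Proof.* The directions of the face are the vectors supported on $E^*$ that preserve (1) and the tight inequalities (2). It suffices to show that the latter have rank at most $4n$ on $E^*$.

As in [22], subdivide each edge $e$ into a *plus half* of weight $x_e$ and a *minus half* of weight $1-x_e$. Call a node set $U$ of the subdivided graph *odd* if $\delta(U)$ contains an odd number of minus halves. This parity is additive over the nodes of $U$.

The cut of an odd set either contains both halves of some edge, or has as its weight the left-hand side of an inequality (2) with $S=U\cap V$. Every inequality (2) arises in this way. So odd cuts have weight at least one. Call an odd set *tight* if its cut has weight exactly one.

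Let $U,W$ be crossing tight sets. After complementing $W$ if necessary, $U\cap W$ and $U\cup W$ are odd. By submodularity both are tight, and on the halves of positive weight
$$\chi^{\delta(U)}+\chi^{\delta(W)}=\chi^{\delta(U\cap W)}+\chi^{\delta(U\cup W)}.$$
By the standard uncrossing argument [6], the cuts of a maximal cross-free family of tight sets therefore span all tight cuts on these halves.

A tight cut that contains both halves of an edge contains no half of positive weight of any other edge. It imposes no condition on directions supported on $E^*$. The other members of the family give inequalities (2) whose cuts $\delta(S)$ form a cross-free family in $K_n$. There are at most $2n$ such cuts.

Finally, suppose that (2) is tight for $(S,T)$ and for $(S,T')$ with $T\ne T'$, and add the two equations. Each edge of $T\triangle T'$ contributes one to a total of two, and $|T\triangle T'|\ge2$. So $\delta(S)$ has at most two edges in $E^*$. Hence each cut $\delta(S)$ contributes rank at most two. □

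For $x\in P^n$, let $h(x)$ be the maximum entropy of a random 2-factor with mean $x$. The function $h$ is nonnegative and concave on a polytope, hence lower semicontinuous [24, Theorem 10.2]. Put
$$\phi(t)=t\ln\frac1t+\frac43t^{3/2},\qquad\Phi(x)=\sum_e\phi(x_e).$$
Then $\Phi-h$ attains its maximum at some $x^*\in P^n$. Let $E^*$ be the set of fractional edges of $x^*$, and let $d$ be the dimension of the smallest face containing $x^*$. We claim that

$$\sum_{e\in E^*}\sqrt{x^*_e}\le5n.\tag{7}$$

This is trivial if $d=0$, so let $d\ge1$. Let $F$ be the random 2-factor of maximum entropy with mean $x^*$, and let $\Sigma$ be its covariance, viewed as an operator on the directions of the face. By the theory of exponential families [8], $\Sigma$ is invertible, and $h$ is smooth on the relative interior of the face with Hessian $-\Sigma^{-1}$ at $x^*$. Since $x^*$ is a maximizer, every direction $v$ of the face satisfies
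$$v^{\mathsf T}\Sigma^{-1}v\le-\sum_{e\in E^*}\phi''(x^*_e)\,v_e^2=\sum_{e\in E^*}\frac{1-\sqrt{x^*_e}}{x^*_e}\,v_e^2.$$

Take $v=F-x^*$ and average. The left side has mean $d$, and $\mathbb Ev_e^2=x^*_e(1-x^*_e)$. Therefore
$$d\le\sum_{e\in E^*}\big(1-\sqrt{x^*_e}\big)(1-x^*_e)\le|E^*|-\sum_{e\in E^*}\sqrt{x^*_e},$$
and Lemma 1 gives (7).

Since $t\ln(1/t)\le\sqrt t$ on $[0,1]$, we get $\Phi(x^*)\le5n+\frac43n\le7n$. For every $x\in P^n$ it follows that
$$H(x)-h(x)\le\Phi(x)-h(x)\le\Phi(x^*)-h(x^*)\le7n.\qquad□$$

## B Proof of Proposition 4

We cut a 2-factor of cost at most $k$ into $O(k)$ pieces, each nearly optimal for the vertices it covers. If there were too many possible pieces, we could recombine them into a random 2-factor of small cost and large entropy. A determinant bound shows that this is impossible when all cheap 2-factors have few cycles.

### B.1 A determinant bound

For square matrices $W,D$ and a permutation $\sigma$, write $W^\sigma=\prod_iW_{i\sigma(i)}$ and $D(\sigma)=\sum_iD_{i\sigma(i)}$. Let $\operatorname{cyc}\sigma$ be the number of cycles of $\sigma$.

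**Lemma 2.** *Let $W$ be a nonnegative $s\times s$ matrix whose rows have Euclidean norm at most one. Let $D$ be an integer matrix and $b$ an integer. Suppose that $\operatorname{cyc}\sigma<p$ whenever $W^\sigma>0$ and $D(\sigma)=b$. Then*
$$\sum_{\sigma:D(\sigma)=b}W^\sigma\le2^pp^s.$$

*Proof.* We may assume $s\ge1$. The polynomial
$$Z(t)=\sum_{\sigma:D(\sigma)=b}W^\sigma t^{\operatorname{cyc}\sigma}$$
has degree less than $p$, and $Z(0)=0$.

For real $\theta$, let $U_{ij}=W_{ij}e^{\mathrm i\theta D_{ij}}$. For a colouring $\kappa$ of the indices with $j$ colours, obtain $U_\kappa$ from $U$ by setting to zero all entries between different colours. A permutation preserves exactly $j^{\operatorname{cyc}\sigma}$ colourings, so
$$\sum_\kappa\det U_\kappa=(-1)^s\sum_\sigma U^\sigma(-j)^{\operatorname{cyc}\sigma}.$$
By Hadamard's inequality the left side has modulus at most $j^s$. Multiplying by $e^{-\mathrm i\theta b}$ and averaging over $\theta\in[0,2\pi]$ gives $|Z(-j)|\le j^s$.

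The $p$-th finite difference of $Z$ vanishes, that is, $\sum_{j=0}^p(-1)^j\binom pjZ(1-j)=0$. Hence $Z(1)\le2^pp^s$. □

### B.2 Cutting 2-factors into pieces

Let $F_0$ be a 2-factor of cost zero. Replace every vertex of $K_n$ by two *slots*. For each edge $uv$, create exactly one edge of the same cost between a slot of $u$ and a slot of $v$. Do this so that $F_0$ becomes a perfect matching $M_0$ of the slots, and choose the slots of all other edges independently and uniformly at random. Call the resulting simple graph $G'$.

Every perfect matching of $G'$ is a 2-factor of $K_n$. Conversely, a given 2-factor is a perfect matching of $G'$ with probability at least $4^{-n}$. So we can fix $G'$ such that at least a fraction $4^{-n}$ of the 2-factors of cost at most $k$ are perfect matchings of $G'$.

The *excess* of a matching $N$ of $G'$ is $c(N)$ minus the least cost of a matching covering exactly the same slots. Excess is nonnegative and superadditive on matchings that cover disjoint sets of slots. It is therefore monotone under inclusion. A single edge has excess zero, and a perfect matching $M$ has excess $c(M)$.

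Call a pair $(A,B)$ of disjoint sets of slots *admissible* if $|A|=|B|$ and $M_0$ matches all but at most two slots of $A$ into $B$. A *piece on* $(A,B)$ is a perfect matching between $A$ and $B$ that avoids the edges of $M_0$ and has excess at most $\frac14$. Put $r=(101p)^8$.

**Lemma 3.** *There are at most $r^{|A|}$ pieces on an admissible pair $(A,B)$.*

We first deduce Proposition 4. Let $M$ be a perfect matching with $c(M)\le k$. Orient the alternating cycles of $M\triangle M_0$, and list the edges of $M\setminus M_0$ in order, one cycle after another.

For an interval of this list, let $A$ and $B$ be the sets of tails and heads of its edges. The interval consists of whole cycles and at most two partial ones, so $(A,B)$ is admissible.

Cut the list greedily into maximal intervals of excess at most $\frac14$. Each interval is a piece. Two consecutive intervals together have excess greater than $\frac14$, so there are at most $8k$ intervals.

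The pieces determine $M$. There are at most $3^{2n}$ admissible pairs, and hence at most $(9r)^n$ pieces, counting the empty one. The number of 2-factors of cost at most $k$ is thus at most
$$4^n(9r)^{8kn}\le p^{520kn}.$$
Here we used that $4\le p^2$ and $9r\le p^{64.5}$ for $p\ge2$. This proves Proposition 4, given Lemma 3.

### B.3 Proof of Lemma 3

Suppose that there are more than $r^{|A|}$ pieces on $(A,B)$.

**Step 1: a spread subfamily.** Choose an inclusion-maximal edge set $T$ that is contained in more than $r^{|A|-|T|}$ pieces. The empty set has this property, and a whole piece does not. So $m=|A|-|T|\ge1$.

Let $y$ be the average of the pieces containing $T$, and let $L=\operatorname{supp}(y)\setminus T$. By maximality,
$$y_e<1/r\qquad\forall e\in L.$$
The edges of $L$ join the sets $A'\subseteq A$ and $B'\subseteq B$ of slots not covered by $T$. Both sets have size $m$. Since $y$ has degree one at each of these slots, $y(L)=m$ and $m>r$.

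Let $\mu$ be the least cost of a matching covering exactly $A\cup B$. Then $c(y)\le\mu+\frac14$.

**Step 2: a cheap fractional perfect matching.** Let $M_1$ be the set of edges of $M_0$ between $A$ and $B$. Direct $T\cup L$ from $A$ to $B$, with flow $y$. Direct $M_1$ from $B$ to $A$, with flow one. Flow is conserved at the slots covered by $M_1$. The other slots of $A$ are unit sources, and there are at most two of them. The other slots of $B$ are unit sinks.

Write this flow as $g+f$, where $g\ge0$ is a circulation and $f\ge0$ has acyclic support. Then $f$ is a sum of path flows of total value at most two, and $g$ vanishes on the edges at sources and sinks. Define $z$ and $z'$ by the following table, with value zero on all other edges.

| | $T\cup L$ | $M_1$ | $M_0\setminus M_1$ |
|---|---|---|---|
| $z$ | $g$ | $1-g$ | $1$ |
| $z'$ | $f$ | $1-f$ | $0$ |

The vector $z'$ is a fractional perfect matching between $A$ and $B$, so $c(z')\ge\mu$. The vector $z$ is a fractional perfect matching of $G'$. Its support is bipartite, because the edges of $M_0\setminus M_1$ are isolated in it. Since $z+z'=y+M_0$ and $c(M_0)=0$,

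$$c(z)\le\tfrac14.\tag{8}$$

Next we show that $z$ keeps most of the mass of $y$ on $L$. Number the $2m$ slots of $A'\cup B'$ consecutively, following a topological order of the support of $f$. The *span* of an edge of $L$ in this support is the difference between the numbers of its ends.

Along a directed path the spans sum to at most $2m$, so $\sum_ef_e\operatorname{span}(e)\le4m$. Edges of span greater than $\sqrt r$ therefore carry at most $4m/\sqrt r$ units of $f$. There are at most $m\sqrt r$ edges of span at most $\sqrt r$, and each carries less than $1/r$. Thus $f(L)\le5m/\sqrt r\le m/4$, and

$$z(L)\ge\tfrac34m.\tag{9}$$

Finally, $\operatorname{supp}(z)\setminus L$ is a forest. Indeed, a cycle in it would alternate between $T$ and $M_1$. It would be a directed cycle forming a whole component of the flow network. There $f=0$ and $g=1$, so $z$ would vanish on its edges in $M_1$, a contradiction.

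Consequently, for a perfect matching $M\subseteq\operatorname{supp}(z)$, the set of slots covered by $M\cap L$ determines $M\setminus L$.

**Step 3: a lower bound on entropy.** From now on, all matchings are perfect matchings in $\operatorname{supp}(z)$. Put
$$X(M)=\sum_{e\in M\cap L}\ln\frac1{z_e}\ \ge\ |M\cap L|\ln r.$$
Let $\mathbf M$ be a random matching with mean $z$ that satisfies (4).

The edges of $M_0\setminus M_1$ contribute nothing to (4). Group the other edges by their end in $A$. At a slot of $A\setminus A'$ the values of $z$ are either $t$ and $1-t$, or a single zero, and the terms sum to zero. At a slot of $A'$, the terms $(1-z_e)\ln(1-z_e)\ge-z_e$ sum to at least $-1$. Hence

$$\mathrm{Ent}(\mathbf M)\ge\mathbb EX(\mathbf M)-m.\tag{10}$$

Call $M$ *cheap* if $c(M)\le\frac12$. All perfect matchings have nonnegative cost. By (8) and Markov's inequality, $\mathbf M$ is cheap with probability at least $\frac12$. Since $|M\cap L|\le m$, inequality (9) gives

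$$\mathbb E\big[X(\mathbf M)\,\mathbf 1_{\mathbf M\text{ cheap}}\big]\ge\Big(\frac34m-\frac12m\Big)\ln r=\frac m4\ln r.\tag{11}$$

**Step 4: two weighted counts.** A matching is determined by its edges in $L$, and each slot of $A'$ has at most one of them. Therefore

$$\sum_Me^{-X(M)}\le\prod_{v\in A'}\big(1+z(\delta(v)\cap L)\big)\le2^m.\tag{12}$$

For cheap matchings we claim the stronger estimate

$$\sum_{M\text{ cheap}}e^{-X(M)/2}\le(36p)^m.\tag{13}$$

For each cheap $M$, fix an orientation of the cycles of the corresponding 2-factor of $K_n$. Every edge of $M\cap L$ then leads from an *exit* slot to an *entry* slot. The *record* of $M$ consists of the set of exits, the set of entries, and the integer
$$b=\sum_{e\in M\cap L}\lceil4mc_e\rceil.$$

There are at most $3^{2m}$ choices for the exits and entries, and they determine $M\setminus L$. Once they are fixed, $c(M\cap L)$ lies in an interval of length $\frac12$. Moreover

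$$0\le b-4m\,c(M\cap L)\le m.\tag{14}$$

So $b$ takes at most $3m+1$ values.

Fix the record of a cheap matching $M$. In $K_n$, the edges of $M\setminus L$ form some cycles and $s\le m$ paths, where an isolated vertex counts as a path. Each path has one exit and one entry. If an edge $e\in L$ joins the exit of path $i$ to the entry of path $j$, put $W_{ij}=\sqrt{z_e}$ and $D_{ij}=\lceil4mc_e\rceil$. Set all other entries to zero. The rows of $W$ have Euclidean norm at most one.

Distinct cheap matchings with this record give distinct permutations $\sigma$, with $D(\sigma)=b$ and $W^\sigma=e^{-X/2}$. Conversely, let $W^\sigma>0$ and $D(\sigma)=b$. Then $\sigma$ completes $M\setminus L$ to a 2-factor with at least $\operatorname{cyc}\sigma$ cycles. Inequality (14) holds for this 2-factor as well, so it costs at most $c(M)+\frac14<1$. As $c$ is normalized, $\operatorname{cyc}\sigma<p$.

By Lemma 2, each record contributes at most $2^pp^m$ to the sum in (13). Since $m>r>p$, the total is at most $9^m(3m+1)2^pp^m\le(36p)^m$. This proves (13).

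**Step 5: conclusion.** Apply (3) to $\mathbf M$, with $\omega(M)=e^{-X(M)/2}$ for cheap $M$ and $\omega(M)=e^{-X(M)}$ otherwise. By (12) and (13), these weights sum to at most $(37p)^m$. With (11) we obtain
$$\mathrm{Ent}(\mathbf M)\le\mathbb EX(\mathbf M)-\frac m8\ln r+m\ln(37p).$$
Comparison with (10) gives $r\le(37ep)^8<(101p)^8$, a contradiction. □
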